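\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\cst}{\tilde\chi^2_{{\rm PG}^*}}
\newcommand{\cpl}{\tilde\chi^2_{{\rm PG}^+}}
\newcommand{\hx}{\widehat{\bm{x}}}
\newcommand{\hxi}{\widehat{\bm{\xi}}}
\newcommand{\hth}{\widehat{\bm{\theta}}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{\bf A short derivation of the distribution of the
prior-constrained parameter goodness-of-fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prior-constrained \emph{Parameter Goodness-of-fit} (PG) test of Coloma,
Maltoni and Schwetz~\cite{CMS} measures the compatibility of data sets that
share an external constraint. In the Gaussian approximation its two
statistics, PG$^*$ and PG$^+$, are weighted sums of independent $\chi^2$
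variables with explicit weights. We give a simpler, self-contained proof.
The gradient of a $\chi^2$ minimum with respect to the data is given by the
residuals of the fit, and the combined best fit cancels from differences of
residuals. The PG$^*$ weights can therefore be read off a block triangular
matrix, for any number of parameters. The proof needs neither the
distribution of the standard PG, nor correlations between estimators, nor
angles between subspaces. The same method covers PG$^+$ and any number of
data sets.
\end{abstract}

\tableofcontents

\section{Introduction}

Before experiments are combined in a fit, one wants to know whether they
prefer compatible parameter values. For independent data sets this can be
decided with the \emph{Parameter Goodness-of-fit} (PG) test~\cite{MS}, which
compares the minimum of the total $\chi^2$ with the sum of the separate
minima. In the Gaussian approximation the difference is $\chi^2$ distributed.

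Independence is lost when every fit includes the same auxiliary measurement,
or ``prior''. For this situation Coloma, Maltoni and Schwetz~\cite{CMS}
introduced the statistics PG$^*$ and PG$^+$. Their main result is that both
follow a generalised $\chi^2$ distribution, that is, the law of a weighted sum
of independent $\chi^2_1$ variables. If the prior constrains $q$ parameters
and leaves $p$ free, the weights of PG$^*$ are $1$, repeated $p$ times, and $q$
pairs $\pm\rho_i$ fixed by the covariance matrices. For PG$^+$ with $q=1$ the
non-trivial weights solve a cubic equation. For a strong prior both tests
reduce to the standard PG.

Our purpose is to prove this result more simply. The weights of a Gaussian
quadratic form are the eigenvalues of its gradient map, multiplied by the
covariance matrix. For PG$^*$ this map can be written down directly from the
definition, and it becomes triangular once we take differences between the
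measurements. The combined fit never has to be computed.

The only earlier derivation that we know is that of Ref.~\cite{CMS}, which is
retained in the revised version with Li.\footnote{The revised version adds a
third statistic. It is an ordinary likelihood ratio of nested models, and we do
not discuss it.} It uses the theorem of Ref.~\cite{MS} to write the PG of the
two data sets and the prior as the squared length of a standard normal vector.
It then represents the PG of each data set with the prior by a projector acting
on that vector, and obtains the principal angles~\cite{Jordan} between the two
projectors from canonical correlations~\cite{Hotelling}. Finally it invokes the
spectrum of a sum of two projectors. This is carried out for $p=q=1$ and
sketched in general. None of these steps is needed below. We do borrow from
Ref.~\cite{CMS} the use of the differences between each data set and the prior.
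Our tools are classical: the eigenvalue rule for quadratic
forms~\cite{Box,Imhof} and the rule for differentiating a minimum, known as the
envelope theorem. The eigenvalue rule has been applied to differences of
maximised likelihoods by Vuong~\cite{Vuong}, and to related tension metrics in
cosmology in Refs.~\cite{RH,RZH}.

Section~\ref{sec:setup} fixes the assumptions. Section~\ref{sec:star} contains
the proof for PG$^*$. Section~\ref{sec:plus} treats PG$^+$, including the case
$q>1$, for which Ref.~\cite{CMS} supplies a numerical routine. We check both
results on an example in section~\ref{sec:example} and conclude in
section~\ref{sec:summary}. Appendix~\ref{app} covers more than two data sets.

\section{Setup and definition of the two statistics}
\label{sec:setup}

Two data sets $J=A,B$ are described by parameters
$\bm{x}=(\bm{\theta},\bm{\xi})$, where $\bm{\theta}$ has $p\ge0$ components and
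$\bm{\xi}$ has $q\ge1$. The prior $P$ measures only $\bm{\xi}=E\bm{x}$, with
$E=(0\;\;I_q)$. As in Ref.~\cite{CMS}, the Gaussian approximation means that
\begin{equation}\label{eq:chi}
\begin{aligned}
\chi^2_J(\bm{x})&=\chi^2_{J,\min}+(\hx_J-\bm{x})^TV_J^{-1}(\hx_J-\bm{x})\,,\\
\Delta\chi^2_P(\bm{\xi})&=(\hxi_P-\bm{\xi})^TS_P^{-1}(\hxi_P-\bm{\xi})\,,
\end{aligned}
\end{equation}
with fixed positive definite matrices $V_A,V_B,S_P$, and that
\begin{equation}
\bm{z}=(\hx_A,\hx_B,\hxi_P)\quad\text{is normal with covariance}\quad
V=\operatorname{diag}(V_A,V_B,S_P)\,.
\end{equation}
Under the null hypothesis all three estimates are centred on the same true
parameter point. We take it as the origin, so that $\bm{z}$ has mean zero. We
write
\begin{equation}\label{eq:W}
S_J=EV_JE^T\,,\qquad W_J=S_P(S_J+S_P)^{-1}\,.
\end{equation}

Let $\hx_{JP}$ minimise $\chi^2_{JP}=\chi^2_J+\Delta\chi^2_P$, and let
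$\hx_{ABP}$ minimise $\chi^2_{ABP}=\chi^2_A+\chi^2_B+\Delta\chi^2_P$. The
statistics of Ref.~\cite{CMS} are
\begin{align}
\cst&=\chi^2_{ABP,\min}-\chi^2_{AP,\min}-\chi^2_{BP,\min}\,,
\label{eq:defst}\\
\cpl&=\sum_{J=A,B}\big[\chi^2_{JP}(\hx_{ABP})-\chi^2_{JP,\min}\big]
=\cst+\Delta\chi^2_P(\hxi_{ABP})\,.
\label{eq:defpl}
\end{align}
The terms $\chi^2_{J,\min}$ cancel, so we set them to zero. All best fits are
linear in $\bm{z}$, and hence both statistics are quadratic forms in $\bm{z}$.

\paragraph{Weights of a quadratic form.}
We recall the eigenvalue rule~\cite{Box}. Let $Q=\bm{z}^TH\bm{z}$ with $H$
symmetric, and write $V^{1/2}HV^{1/2}=O\operatorname{diag}(\lambda_i)O^T$ with
$O$ orthogonal. Then
\begin{equation}\label{eq:weights}
Q=\sum_i\lambda_ig_i^2\,,\qquad \bm{g}=O^TV^{-1/2}\bm{z}\sim N(\bm{0},I)\,.
\end{equation}
Since $V^{1/2}HV^{1/2}$ is similar to $VH$, the weights $\lambda_i$ are the
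eigenvalues of the linear map
\begin{equation}\label{eq:T}
T:\quad\bm{z}\;\longmapsto\;VH\bm{z}=\tfrac12V\nabla_{\bm{z}}Q\,.
\end{equation}
They may be computed in any linear coordinates, orthogonal or not.

Under an alternative hypothesis that gives $\bm{z}$ a mean $\bm{\mu}$, the
vector $\bm{g}$ acquires the mean $O^TV^{-1/2}\bm{\mu}$. The weights found below
then stay the same, and the $\chi^2_1$ variables become non-central.

\section{The \texorpdfstring{PG$^*$}{PG*} test statistic}
\label{sec:star}

\subsection{Derivation of the distribution for all
\texorpdfstring{$p$ and $q$}{p and q}}
\label{sec:proof}

At fixed $\bm{x}$, the operator $\frac12V\nabla_{\bm{z}}$ turns each function
in eq.~\eqref{eq:chi} into its residual, $\hx_J-\bm{x}$ or $\hxi_P-\bm{\xi}$,
placed in the corresponding slot of $\bm{z}$. When we differentiate a minimum
we may hold the minimiser fixed, because the derivative with respect to
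$\bm{x}$ vanishes there. Let $T^*$ be the map \eqref{eq:T} for PG$^*$, and let a
prime denote evaluation at $T^*\bm{z}$. Subtracting the residuals of the three
fits in eq.~\eqref{eq:defst} gives
\begin{equation}\label{eq:Tst}
\hx_J'=\hx_{JP}-\hx_{ABP}\,,\qquad
\hxi_P'=\hxi_{AP}+\hxi_{BP}-\hxi_P-\hxi_{ABP}\,.
\end{equation}
The combined fit enters every slot in the same way. It therefore cancels from
the differences
\begin{equation}
\bm{D}_J=\hxi_J-\hxi_P\,,\qquad\bm{\eta}=\hth_A-\hth_B\,.
\end{equation}
In terms of the pulls $\bm{r}_J=\hxi_{JP}-\hxi_P$, we have
\begin{equation}\label{eq:swap}
\bm{D}_A'=-\bm{r}_B\,,\qquad\bm{D}_B'=-\bm{r}_A\,,\qquad
\bm{\eta}'=\hth_{AP}-\hth_{BP}\,.
\end{equation}

Only the fits of one data set with the prior are left. The stationarity
condition for $\chi^2_{JP}$ is
\begin{equation}\label{eq:stat}
\hx_{JP}=\hx_J-V_JE^TS_P^{-1}\bm{r}_J\,.
\end{equation}
Its $\bm{\xi}$ components read $\bm{r}_J=\bm{D}_J-S_JS_P^{-1}\bm{r}_J$, which is
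the usual weighted mean,
\begin{equation}\label{eq:pull}
\bm{r}_J=W_J\bm{D}_J\,.
\end{equation}
Its $\bm{\theta}$ components then show that $\bm{\eta}'-\bm{\eta}$ depends only
on $\bm{D}_A$ and $\bm{D}_B$. Finally, if $\bm{D}_A$, $\bm{D}_B$ and $\bm{\eta}$
all vanish, the three measurements agree, all fits coincide, and
$T^*\bm{z}=0$. In the coordinates $(\bm{D}_A,\bm{D}_B,\bm{\eta},\hx_B)$ we have
thus found
\begin{equation}\label{eq:triangular}
T^*=\begin{pmatrix}
0&-W_B&0&0\\
-W_A&0&0&0\\
\ast&\ast&I_p&0\\
\ast&\ast&\ast&0_{p+q}
\end{pmatrix},
\end{equation}
and so
\begin{equation}
\det(\lambda-T^*)=\lambda^{p+q}\,(\lambda-1)^p\,\det(\lambda^2-W_BW_A)\,.
\end{equation}
Conjugation by $(S_A+S_P)^{1/2}$ turns $W_BW_A$ into $RR^T$, where
\begin{equation}\label{eq:R}
R=(S_A+S_P)^{-1/2}\,S_P\,(S_B+S_P)^{-1/2}\,.
\end{equation}
The non-zero weights are therefore $1$, repeated $p$ times, and
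$\pm\rho_1,\dots,\pm\rho_q$, where the $\rho_i$ are the singular values of $R$.
This proves the main result of Ref.~\cite{CMS}: \emph{under the null
hypothesis, for all $p\ge0$ and $q\ge1$,}
\begin{equation}\label{eq:main}
\boxed{\;\cst\overset{d}{=}\chi^2_p+\sum_{i=1}^q\rho_i\,(X_i-Y_i)\;}
\end{equation}
\emph{where $X_i,Y_i\sim\chi^2_1$ and all variables on the right are
independent.}

\subsection{Properties of the distribution}

By eq.~\eqref{eq:main} the mean of $\cst$ is $p$ for every prior. A term
$\lambda g^2$ has characteristic function $(1-2it\lambda)^{-1/2}$, so that of
$\cst$ is
\begin{equation}
\phi(t)=(1-2it)^{-p/2}\,\det\big(I_q+4t^2RR^T\big)^{-1/2}\,.
\end{equation}
For $q=1$ there is a single pair of weights $\pm\rho_{AB}$, with
$\rho_{AB}=\sqrt{W_AW_B}$.

\paragraph{Limiting cases: strong and weak priors.}
Write $R=C_AC_B^T$ with the invertible matrices
$C_J=(S_J+S_P)^{-1/2}S_P^{1/2}$. Since $S_P<S_J+S_P$, we have $C_JC_J^T<I_q$,
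and hence
\begin{equation}
0<\rho_i\le\|C_A\|\,\|C_B\|<1\,.
\end{equation}
If the prior becomes much stronger than at least one data set, in the sense
that $\|C_J\|\to0$, then $\cst$ converges in distribution to $\chi^2_p$. This
includes the limit $S_P\to0$. For a weak prior, $S_P^{-1}\to0$, we have
$W_J\to I_q$ and $\rho_i\to1$. The limit is then $\chi^2_{p+q}-\chi^2_q$, with
independent terms.

\section{The \texorpdfstring{PG$^+$}{PG+} test statistic}
\label{sec:plus}

By eq.~\eqref{eq:defpl} we have to add the term $\bm{r}^TS_P^{-1}\bm{r}$, where
$\bm{r}=\hxi_{ABP}-\hxi_P$ is the pull of the combined fit. That fit is
\begin{equation}\label{eq:global}
\hx_{ABP}=V_{ABP}\big(V_A^{-1}\hx_A+V_B^{-1}\hx_B+E^TS_P^{-1}\hxi_P\big)\,,
\end{equation}
with $V_{ABP}^{-1}=V_A^{-1}+V_B^{-1}+E^TS_P^{-1}E$. We define the $q\times q$
matrices
\begin{equation}
S_{ABP}=EV_{ABP}E^T\,,\qquad\kappa=I_q-S_{ABP}S_P^{-1}\,.
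\end{equation}
Differentiating the new term with the help of eq.~\eqref{eq:global}, we find
that the map \eqref{eq:T} for PG$^+$ is
\begin{equation}\label{eq:Tpl}
T^+\bm{z}=T^*\bm{z}+(\bm{h},\,\bm{h},\,E\bm{h}-\bm{r})\,,\qquad
\bm{h}=V_{ABP}E^TS_P^{-1}\bm{r}\,.
\end{equation}

Call any vector of the form $(\bm{x},\bm{x},E\bm{x})$ a common shift. The pulls
and $T^+$ vanish on common shifts, which gives $p+q$ zero weights. As before we
pass to differences, that is, to the $(p+2q)$-dimensional quotient by the
common shifts. There eqs.~\eqref{eq:Tst}, \eqref{eq:stat} and \eqref{eq:Tpl} say
that $T^+=I+GL$, where
\begin{equation}\label{eq:GL}
\begin{aligned}
L\bm{z}&=(\bm{r}_A,\bm{r}_B,\bm{r})\,,\\
G(\bm{a},\bm{b},\bm{c})&=\big(-V_AE^TS_P^{-1}\bm{a},\;-V_BE^TS_P^{-1}\bm{b},\;
\bm{a}+\bm{b}-\bm{c}\big)\,.
\end{aligned}
\end{equation}
The products $GL$ and $LG$ have the same non-zero eigenvalues, with
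multiplicities.\footnote{The appendix of Ref.~\cite{CMS} uses this standard
fact for a Gram matrix.} To obtain $LG$ we evaluate the pulls at
$\bm{z}=G(\bm{a},\bm{b},\bm{c})$. There
$\bm{D}_A=-W_A^{-1}\bm{a}-\bm{b}+\bm{c}$, likewise for $B$, and
eq.~\eqref{eq:global} gives $\hxi_{ABP}=-S_{ABP}S_P^{-1}\bm{c}$. With
eq.~\eqref{eq:pull} it follows that
\begin{equation}\label{eq:M}
M\equiv I_{3q}+LG=\begin{pmatrix}
0&-W_A&W_A\\
-W_B&0&W_B\\
-I_q&-I_q&I_q+\kappa
\end{pmatrix}.
\end{equation}
The sizes of $GL$ and $LG$ differ by $p-q$. Hence, \emph{for all $p\ge0$ and
$q\ge1$, the statistic $\cpl$ has the generalised $\chi^2$ distribution
\eqref{eq:weights} whose weights are the roots of the polynomial}
\begin{equation}\label{eq:mainpl}
\boxed{\;\det(\lambda-T^+)=\lambda^{p+q}\,(\lambda-1)^{p-q}\,\det(\lambda-M)\;}
\end{equation}
For $p<q$ the middle factor cancels $q-p$ unit eigenvalues of $M$. No weight is
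negative, because the form \eqref{eq:defpl} is non-negative. Summing the weights
gives
\begin{equation}
\mathbb{E}\big[\cpl\big]=p-q+\Tr M=p+\Tr\kappa\,.
\end{equation}

For $q=1$, expanding the $3\times3$ determinant yields
\begin{equation}\label{eq:cubic}
\det(\lambda-M)=\lambda^3-(1+\kappa)\lambda^2+(W_A+W_B-W_AW_B)\lambda
-(1-\kappa)W_AW_B\,.
\end{equation}
This is the cubic of Ref.~\cite{CMS}, whose correlation coefficients are
$\rho_{AB}=\sqrt{W_AW_B}$ and $\rho_{JP}=\sqrt{W_J/\kappa}$. For $p\ge1$ its
three roots are accompanied by $p-1$ unit weights, as stated there.

\paragraph{Limiting cases: strong and weak priors.}
Together, $A$ and $B$ form a single data set $J=AB$ with covariance
$V_{AB}=(V_A^{-1}+V_B^{-1})^{-1}$. Eq.~\eqref{eq:pull} therefore gives
$\bm{r}=W_{AB}(\hxi_{AB}-\hxi_P)$. Comparing the coefficient of $\hxi_P$ with
eq.~\eqref{eq:global} shows that $\kappa=W_{AB}$. In particular, the eigenvalues
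of $\kappa$ lie in $(0,1)$, and the mean of $\cpl$ lies between $p$ and $p+q$.

The matrices $W_A,W_B,\kappa$ all tend to $0$ as $S_P\to0$, and to $I_q$ as
$S_P^{-1}\to0$. In either limit $M$ splits into $q$ copies of the case $q=1$,
and the cubic becomes $\lambda^2(\lambda-1)$ or $\lambda(\lambda-1)^2$,
respectively. By eq.~\eqref{eq:mainpl} and the continuity of roots, $\cpl$
converges in distribution to $\chi^2_p$ for a strong prior and to $\chi^2_{p+q}$
for a weak prior.

The strong prior limit can also be taken at fixed data. For $J=A,B,AB$, both
the pull $\bm{r}_J=W_J\bm{D}_J$ and the prior term
$\bm{r}_J^TS_P^{-1}\bm{r}_J=\bm{r}_J^T(S_J+S_P)^{-1}\bm{D}_J$ tend to zero. Thus
$\chi^2_{JP,\min}\to\min_{\bm{\theta}}\chi^2_J(\bm{\theta},\hxi_P)$, and both
statistics tend to the standard PG with $\bm{\xi}$ fixed at $\hxi_P$.

\section{A worked example}
\label{sec:example}

As a check, take $p=0$, $q=1$ and $V_A=V_B=S_P=1$. Then
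$g_1=(D_A-D_B)/\sqrt2$ and $g_2=(D_A+D_B)/\sqrt6$ are independent standard
normal variables. Direct minimisation gives $\chi^2_{ABP,\min}=g_1^2+g_2^2$,
$\chi^2_{JP,\min}=D_J^2/2$ and $r=(D_A+D_B)/3$, so that
\begin{equation}
\cst=\tfrac12g_1^2-\tfrac12g_2^2\,,\qquad
\cpl=\tfrac12g_1^2+\tfrac16g_2^2\,.
\end{equation}
In the general formulas we have $W_A=W_B=1/2$ and $\kappa=2/3$.
Eq.~\eqref{eq:main} gives the weights $\pm1/2$. The cubic \eqref{eq:cubic} has
the roots $1$, $1/2$ and $1/6$, and the first is removed by the factor
$(\lambda-1)^{-1}$ in eq.~\eqref{eq:mainpl}. Both results agree with the direct
calculation.

\section{Summary}
\label{sec:summary}

We have rederived the distributions of the prior-constrained PG statistics of
Ref.~\cite{CMS} by differentiating their definitions. For PG$^*$ the proof
consists of one gradient, one weighted mean and the triangular matrix
\eqref{eq:triangular}. That matrix also explains the result. The $p$ unit
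weights belong to the difference of the unconstrained parameters. The remaining
non-zero weights come in opposite pairs because, by eq.~\eqref{eq:swap}, the
gradient exchanges the roles of $A$ and $B$. For PG$^+$ one more pull is needed,
and the weights follow from the explicit matrix \eqref{eq:M} for any number of
parameters.

\appendix
\section{More than two data sets}
\label{app}

For data sets $J=1,\dots,N$, let the label ``all'' denote their combination with
the prior. The statistics are~\cite{CMS}
\begin{equation}
\cst=\chi^2_{{\rm all},\min}-\sum_J\chi^2_{JP,\min}\,,\qquad
\cpl=\cst+(N-1)\,\Delta\chi^2_P(\hxi_{\rm all})\,.
\end{equation}
For PG$^*$, subtracting residuals as in eq.~\eqref{eq:Tst} gives
$\hx_J'=\hx_{JP}-\hx_{\rm all}$ and
$\hxi_P'=\hxi_P+\sum_K\bm{r}_K-\hxi_{\rm all}$. Eqs.~\eqref{eq:stat} and
\eqref{eq:pull} are unchanged, so
\begin{equation}\label{eq:swapN}
\bm{D}_J'=-\sum_{K\ne J}W_K\bm{D}_K\,.
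\end{equation}
Take as coordinates the $\bm{D}_J$, the differences $\hth_J-\hth_N$ for $J<N$,
and $\hx_N$. For the reasons given in section~\ref{sec:proof}, $T^*$ is block
triangular, with diagonal blocks \eqref{eq:swapN}, $I_{(N-1)p}$ and $0_{p+q}$. In
the variables $(S_J+S_P)^{-1/2}\bm{D}_J$ the first block is $I_{Nq}-\rho$, where
\begin{equation}
\rho_{JJ}=I_q\,,\qquad
\rho_{JK}=(S_J+S_P)^{-1/2}S_P(S_K+S_P)^{-1/2}\quad(J\ne K)\,.
\end{equation}
If $\lambda_i^{(\rho)}$ are the eigenvalues of $\rho$, we obtain
\begin{equation}
\cst\overset{d}{=}\chi^2_{(N-1)p}
+\sum_{i=1}^{Nq}\big(1-\lambda_i^{(\rho)}\big)X_i\,,\qquad X_i\sim\chi^2_1\,,
\end{equation}
with independent terms. The case $p=q=1$ is the formula in the appendix of
Ref.~\cite{CMS}. For $S_P\to0$ we have $\rho\to I_{Nq}$, and the limit is
$\chi^2_{(N-1)p}$.

For PG$^+$, define $\bm{r}$ and $\kappa$ from the fit to all data. The extra term
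in eq.~\eqref{eq:Tpl} is multiplied by $N-1$. In eq.~\eqref{eq:GL} we therefore
take $L\bm{z}=(\bm{r}_1,\dots,\bm{r}_N,\bm{r})$, and let
$G(\bm{a}_1,\dots,\bm{a}_N,\bm{c})$ have $-V_JE^TS_P^{-1}\bm{a}_J$ in slot $J$ and
$\sum_K\bm{a}_K-(N-1)\bm{c}$ in the slot of the prior. The same evaluation of the
pulls shows that $M=I+LG$ acts as
\begin{equation}
\bm{a}_J\mapsto W_J\Big[(N-1)\bm{c}-\sum_{K\ne J}\bm{a}_K\Big]\,,\qquad
\bm{c}\mapsto\bm{c}+(N-1)\kappa\,\bm{c}-\sum_K\bm{a}_K\,.
\end{equation}
The weights are the roots of
$\lambda^{p+q}(\lambda-1)^{(N-1)p-q}\det(\lambda-M)$.

\end{document}
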